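# Loss Bounds for Continuous-Outcome Market Makers with Randomly Ordered Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Chen observed that the logarithmic market scoring rule (LMSR) can be run on a continuous outcome space by discretizing on the fly, at a loss linear in the number $M$ of interval contracts. We ask how far this loss can be reduced when the contracts are chosen adversarially but listed in random order. Quantities and the outcome remain worst case, and every contract must keep the liquidity of an LMSR with parameter $b$. We prove that every such market maker has expected loss at least $(\kappa-o(1))\,b\ln M$ on some family of contracts, where $\kappa=2.988\ldots$. For half-line contracts we find the optimal loss exactly, for every $M$. We construct mechanisms that attain $\kappa$ when the contracts do not cross, have a fixed minimum length, or have nesting depth $o(\log M)$. For arbitrary intervals we attain the constant $10/3$, whereas the equal-split mechanism of Gao and Chen has constant $4.736\ldots$.

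**Keywords:** Prediction markets, interval betting, worst-case loss, random order, binary search trees.

## 1 Introduction

An automated market maker pays for information by standing ready to trade, and its sponsor needs to know how large the bill can be. For a finite event, LMSR [1] has a loss logarithmic in the number of outcomes. For a continuous event, traders want to name their own intervals, and the continuous version of LMSR has unbounded loss [2].

Gao and Chen [3] showed that unbounded loss is forced by a short list of axioms. They also described a way around them: refine the outcome space whenever a new interval is requested, and divide the price of each old piece equally among its parts. This mechanism loses at most $bM\ln 3$ after $M$ intervals. Linear growth is unavoidable at constant liquidity, because a trader can repeatedly bisect the piece that contains the outcome. That attack, however, requires control over the order in which the intervals appear.

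In this paper, we take away that control. An adversary chooses $M$ intervals, which are then listed in uniformly random order. The trades and the outcome may be chosen with full knowledge of the order. A market maker who knew the intervals beforehand would lose at most $b\ln(2M+1)$. We show that discretizing on the fly costs about three times as much. The table gives the coefficient of $b\ln M$ in the expected loss, with $\kappa=2.988\ldots$.

| Contracts | Lower bound at liquidity $b$ | Upper bound |
|---|---|---|
| Half-lines | $\kappa$ | $\kappa$ (Theorem 5, exact for every $M$) |
| Non-crossing intervals | $\kappa$ | $\kappa$ (Theorem 9) |
| Intervals of a fixed minimum length, or of equal length | $\kappa$ | $\kappa$ (Theorem 11) |
| Arbitrary intervals | $\kappa$ | $10/3$ (Theorem 13) |

On arbitrary intervals, equal splitting has coefficient $4.736\ldots$ (Proposition 8). Our mechanisms improve on it by not fixing the relative price of two pieces until some contract separates them. We do not close the gap in the last row.

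**Related Work.** Chen, Ruberry and Vaughan [4] obtained bounded loss on a continuum by allowing prices without densities. Dudík et al. [5] obtained it by reducing liquidity at fine resolutions. Here liquidity is the same at every resolution.

Our problem is closely related to sequential prediction under logarithmic loss, with contracts as features and outcomes as hypotheses. For a class of VC dimension $d$ and exchangeable features, Wu et al. [6] constructed sequential covers of log-size $O(d\log^2 M)$. Wu and Szpankowski [7] recently improved this to the optimal order $O(d\log M)$. Logarithmic growth in our setting is therefore already implicit in that literature. Our contributions are the exact value for half-lines, the leading constants, and the mechanisms that attain them.

We borrow backward analysis [8,9], which is also used in [6], the use of Ramsey's theorem to make an algorithm comparison-based [10], and the known height of random binary search trees [11,12]. The count at the end of Theorem 13 is a discrete relative of the John–Nirenberg inequality [13].

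## 2 Background

In this section, we recall LMSR and the facts about search trees that we need.

Consider a finite partition of the outcome space with positive weights $\pi(A)$ summing to one. Let $q(A)$ be the number of outstanding shares that pay on $A$. LMSR with liquidity $b$ uses the cost function

$$C(q)=b\ln\sum_A \pi(A)e^{q(A)/b}.\tag{1}$$

If a union of parts has current price $p$, then $s$ shares of it cost $b\ln(1-p+pe^{s/b})$.

Insert $M$ distinct keys in uniformly random order into a binary search tree. Its $M+1$ external nodes correspond to the intervals into which the keys cut the line. Let $H_M$ be the largest number of keys on a path from the root to an external node. Devroye [11] found the leading term of $\mathbb E H_M$, and Reed [12] proved that

$$\mathbb E H_M=\alpha\ln M-\frac{3}{2\ln(\alpha/2)}\ln\ln M+O(1).\tag{2}$$

Here $\alpha=4.31107\ldots$ is the root greater than 2 of $\alpha\ln(\alpha/2)=\alpha-1$. We write

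$$\kappa=\alpha\ln2,\qquad \eta=\log_2(\alpha/2)=1.10804\ldots,$$

so that $2(2^\eta-1)=\alpha-2$ and $(\alpha-1)/\eta=\kappa$.

## 3 A Random-Order Framework

In this section, we define the market makers under study, state the liquidity requirement, and describe the form that our constructions take.

### 3.1 On-the-Fly Market Makers

The outcome $x$ lies in $(0,1]$. A *contract* is an interval $(u,v]\subseteq(0,1]$, and one share pays \$1 if it contains $x$. A *half-line* is a contract $(0,v]$ with $v<1$.

Distinct contracts $I_1,\dots,I_M$ are listed one at a time. After each listing, traders may place any finite number of orders, each for a real number of shares of a listed contract. A *market maker* is any rule that sets the cost of an order as a function of the order and the history. It need not be based on a cost function.

Let $L(I_1,\dots,I_M)$ be the supremum, over all orders and outcomes, of the payout minus the money collected.

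### 3.2 Desirable Properties

**Axiom 1 (Constant Liquidity).** *After every history, each listed contract has a price $p\in[0,1]$ such that, for every real $s$, the cost of $s$ shares is at most $b\ln(1-p+pe^{s/b})$.*

The axiom says that no order meets more slippage than it would under LMSR. The bound is concave in $p$, so the expected costs of a randomized market maker satisfying the axiom satisfy it too. We therefore consider only deterministic market makers.

**Definition 1 (Random-Order Loss).** *For a family $\mathcal F$ of $M$ distinct contracts, let $R(\mathcal F)=\mathbb E\,L(I_1,\dots,I_M)$, where $I_1,\dots,I_M$ is a uniformly random ordering of $\mathcal F$.*

The market maker does not know $\mathcal F$. An upper bound for all $\mathcal F$ also applies to contracts drawn independently from an unknown atomless distribution.

### 3.3 Splitting Rules

A *cell* is the set of outcomes with a given pattern of membership in the listed contracts. It may consist of several intervals. A *splitting rule* starts with total weight 1. At each listing, it divides the weight of every cell between the parts inside and outside the new contract. It uses only the contracts listed so far and gives positive weight to every nonempty part.

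We allow a rule to keep a finer partition and to waste weight on empty parts. We write $\pi_t(x)$ for the weight of the part containing $x$ after $t$ listings.

**Lemma 2 (Splitting Lemma).** *Every splitting rule yields a market maker that satisfies* Constant Liquidity *and has $L\le b\max_x\ln(1/\pi_M(x))$.*

*Proof.* Add up the weights of parts with the same membership pattern. Keep the resulting proportions whenever a cell splits into two nonempty parts, and otherwise pass its whole weight to the nonempty part. These changes can only increase $\pi_t(x)$.

Now run (1) on the nonempty cells. A listing leaves $C(q)$ unchanged, because $q$ is constant on each old cell. The total collected is therefore the final value $C(q)$, which is at least $q(x)+b\ln\pi_M(x)$. □

Suppose that a finite set $X$, chosen independently of the order, meets every nonempty final part. For any $r>0$, Lemma 2 and Jensen's inequality give

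$$R(\mathcal F)\le\frac br\ln\sum_{x\in X}\mathbb E\,\pi_M(x)^{-r}.\tag{3}$$

## 4 Impossibility Result

In this section, we prove the lower bound. We first extract a sequence of forecasts from an arbitrary market maker. We then find contracts on which those forecasts depend, up to a small error, only on ranks.

**Lemma 3 (Forecast Lemma).** *Fix a market maker satisfying* Constant Liquidity *and $\epsilon\in(0,1)$. There are probability distributions $\rho(\,\cdot\mid I_1,\dots,I_t;\,y_1,\dots,y_{t-1})$ on $\{0,1\}$, with values at least $\epsilon/2$, such that for every list and every outcome $x$, with $y_t=\mathbf 1[x\in I_t]$,*

$$L(I_1,\dots,I_M)\ge b\sum_{t=1}^M\ln\frac1{\rho(y_t\mid I_1,\dots,I_t;\,y_1,\dots,y_{t-1})}-bM\epsilon .$$

*Proof.* Let $s=b\ln(1/\epsilon)$. Consider a trader who, when $I_t$ is listed, buys $s$ shares if $y_t=1$ and sells $s$ shares if $y_t=0$. The price $p$ that she faces depends only on $I_1,\dots,I_t$ and $y_1,\dots,y_{t-1}$. Set

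$$\rho(1\mid\cdot)=\frac{p+(1-p)\epsilon}{1+\epsilon},\qquad \rho(0\mid\cdot)=\frac{1-p+p\epsilon}{1+\epsilon}.$$

By Axiom 1, her profit on this order is at least $b\ln(1/\rho(y_t\mid\cdot))-b\ln(1+\epsilon)$. Summing over $t$ proves the claim. □

Call an infinite sequence of contracts $K_1,K_2,\dots$ a *ladder* if there are points $u<c_1<c_2<\dots<v$ in $[0,1]$ with $K_j\cap(u,v)=(u,c_j]$ for all $j$. There are ladders of half-lines, and ladders of contracts of any common length less than 1.

**Lemma 4 (Rank Lemma).** *Given $\rho$ as in Lemma 3, every ladder contains a family of $M$ contracts with the following property. On lists from this family, $|\ln\rho-\ln\bar\rho|\le\epsilon$, where the distributions $\bar\rho$ depend on $I_1,\dots,I_t$ only through their relative order in the ladder.*

*Proof.* Color each $t$-element subset of the ladder by the table of values $\lfloor\epsilon^{-1}\ln(1/\rho)\rfloor$, indexed by its $t!$ orderings and by $y\in\{0,1\}^t$. There are finitely many colors. Ramsey's theorem states that every finite coloring of the $t$-element subsets of an infinite set is constant on those of some infinite subset. Apply it successively for $t=1,\dots,M$, and take $M$ contracts from the final set. Define $\bar\rho$ at step $t$ by evaluating $\rho$ on the first $t$ of these contracts, arranged in the given relative order. □

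**Theorem 5 (Impossibility Result).** *For every market maker satisfying* Constant Liquidity*, every ladder and every $M$,*

$$\sup_{\mathcal F}R(\mathcal F)\ \ge\ b\ln2\cdot\mathbb E H_M=(\kappa-o(1))\,b\ln M,$$

*where $\mathcal F$ ranges over the families of $M$ contracts from the ladder. The rule that halves the weight of every cell it splits has $R(\mathcal F)\le b\ln2\cdot\mathbb E H_M$ on every family of $M$ half-lines. This is therefore the exact optimal loss for half-lines.*

*Proof.* Take the family from Lemma 4. Insert its points $c_j$ into a binary search tree in order of listing, and label each node by its listing time. This is a bijection between orderings and binary trees with labels $1,\dots,M$ that increase away from the root.

Draw such a tree $T_0$ uniformly and mark a deepest external node. At each node $t$, swap the two subtrees if an independent fair coin $\xi_t$ shows heads. For fixed coins this operation is a bijection, so the resulting tree is again uniform. Use its ordering, and take an outcome $x\in(u,v)$ in the interval of the marked node.

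The relative position of two nodes depends only on $T_0$ and the coin at their lowest common ancestor. Hence the relative order of $I_1,\dots,I_t$ and the labels $y_1,\dots,y_{t-1}$ are determined by $T_0,\xi_1,\dots,\xi_{t-1}$. The same is then true of the forecast $\bar\rho$ at step $t$.

If node $t$ is an ancestor of the marked node, changing $\xi_t$ changes $y_t$. The conditional expectation of $\ln(1/\bar\rho(y_t\mid\cdot))$ is then

$$-\tfrac12\ln\bigl(\bar\rho(0\mid\cdot)\,\bar\rho(1\mid\cdot)\bigr)\ge\ln2 .$$

The number of these ancestors is the height of $T_0$, and all other terms are nonnegative. Lemmas 3 and 4 give $R(\mathcal F)\ge b\ln2\cdot\mathbb E H_M-2bM\epsilon$, and $\epsilon$ is arbitrary.

For half-lines, the cells are the external nodes, and halving gives weight $2^{-d}$ to a node with $d$ ancestors. Lemma 2 gives the upper bound. □

On half-lines, halving is the equal-split mechanism of [3]. It stays exactly optimal when some of the contracts are strategic.

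**Corollary 6.** *Suppose that an adversary who knows the random order of $M$ half-lines may insert $K$ further half-lines anywhere in the list. The optimal expected loss under* Constant Liquidity *is exactly $b\ln2\,(K+\mathbb E H_M)$.*

*Proof.* An original half-line that splits the cell of $x$ would also do so without the insertions. Halving thus loses at most $b\ln 2\,(K+H_M)$. For the lower bound, continue the previous proof by bisecting the marked interval $K$ times, each time keeping a side with $\rho\le1/2$. □

## 5 Mechanisms for Interval Betting

In this section, we turn to contracts with two endpoints. Each analysis asks which contract was listed last. We write $S_t=\{I_1,\dots,I_t\}$, $S-I=S\setminus\{I\}$, and $h_n=\sum_{j\le n}1/j$.

**Lemma 7 (Backward Lemma).** *Let $\lambda\ge0$, and let $F(S,I)$ and $\Phi(S)$ be nonnegative, with $\Phi(\emptyset)=1$. Suppose that for every nonempty $S\subseteq\mathcal F$,*

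$$\sum_{I\in S}F(S,I)\,\Phi(S-I)\le(|S|+\lambda)\,\Phi(S).\tag{4}$$

*Then $\mathbb E\prod_{t=1}^M F(S_t,I_t)\le(eM)^\lambda\,\Phi(\mathcal F)$.*

*Proof.* In a random ordering of $S$, the last element is uniform and the others are in random order. By induction, the expected product for $S$ is at most $\Phi(S)\prod_{t\le|S|}(1+\lambda/t)$. Finally, $\prod_{t\le M}(1+\lambda/t)\le e^{\lambda h_M}\le(eM)^\lambda$. □

For $\Phi\equiv1$, condition (4) reads $\sum_{I\in S}(F(S,I)-1)\le\lambda$. We first apply this to the mechanism of [3], which divides the weight of an interval equally among the two or three pieces into which it is cut.

**Proposition 8.** *Over families of $M$ arbitrary contracts, the equal-split mechanism has $\sup_{\mathcal F}R(\mathcal F)=(\alpha\ln3+o(1))\,b\ln M$, where $\alpha\ln3=4.736\ldots$.*

*Proof.* Fix $x$ and $S$. Listing $I$ last changes the weight at $x$ only if $I$ alone supplies an endpoint of the piece containing $x$. At most two contracts do so, and each divides the weight by at most 3. Choose $r$ with $3^r=\alpha/2$. Lemma 7 gives $\mathbb E\,\pi_M(x)^{-r}\le(eM)^{\alpha-2}$. There are at most $2M+1$ pieces and $(\alpha-1)/r=\alpha\ln3$, so (3) gives the upper bound.

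For the lower bound, take contracts whose closures are disjoint and lie in $(0,1)$. Each listing cuts one piece into three, so some contract receives weight $3^{-H_M}$. Buying many shares of it earns arbitrarily close to $bH_M\ln3$. Now apply (2). □

### 5.1 Non-crossing Contracts

A family is *non-crossing* if any two of its members are nested or disjoint. The listed contracts then form a tree under inclusion, with an extra root for the whole space. The cell of a vertex is its set minus the sets of its children. Define the *degree* of a vertex as one plus its number of children.

A new contract becomes a child of some vertex and adopts some of that vertex's children. A cell of degree $d$ is thus split into two cells whose degrees sum to $d+2$, and all other cells and degrees are unchanged. The *degree rule* divides the weight in proportion to the new degrees, each increased by $1/16$.

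**Theorem 9.** *On every non-crossing family of $M$ contracts, the degree rule has $R(\mathcal F)\le b(\kappa\ln M+3)$.*

*Proof.* Let $d_t$ be the degree of the cell of $x$, and put $Z_t=(d_t+17/8)/\pi_t(x)$. Since $d_t\ge d_0=1$, we have $1/\pi_M(x)\le Z_M/Z_0$.

If the cell is split and its new degree is $k$, its weight is multiplied by $(k+1/16)/(d_{t-1}+17/8)$. So $Z$ is multiplied by $(16k+34)/(16k+1)$. Given $S_t$, this happens only if $I_t$ is the vertex of $x$ or one of its children, which leaves at most $k$ choices. We claim that for all $k\ge1$,

$$\psi(k):=k\left[\left(\frac{16k+34}{16k+1}\right)^{\eta}-1\right]\le\alpha-2=2.3110\ldots$$

Equality holds at $k=2$. Direct evaluation gives $\psi(1)<2.305$, $\psi(3)<2.308$ and $\psi(4)<2.305$. For $k\ge5$, put $u=33/(16k+1)\le 11/27$, so that $ku=(33-u)/16$. Using $(1+u)^\eta\le1+\eta u+\eta(\eta-1)u^2/2$, we get

$$\psi(k)\le\frac{33\eta}{16}+\left(\frac{33\eta(\eta-1)}{32}-\frac{\eta}{16}\right)u\le2.286+0.055u<2.309 .$$

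Lemma 7 now gives $\mathbb E\,\pi_M(x)^{-\eta}\le(eM)^{\alpha-2}$. There are at most $M+1\le 2M$ cells, and $(\ln2+\alpha-2)/\eta<3$. The result follows from (3). □

### 5.2 Crossing Contracts

We next give a rule that applies to every family. Break ties between equal endpoints by the other endpoint of each contract. This does not depend on the listing order, and it lets us treat all endpoints as distinct interior points, at the price of some pieces of length zero. Below, "inside" and "contains" refer to the tie-broken order.

The rule has a parameter $w\in(0,1/4]$ and an integer parameter $k\ge1$. Place *walls* at $1/k,\dots,(k-1)/k$, after any endpoints tied with them, and give each of the $k$ blocks weight $1/k$. The endpoints and walls cut the space into *gaps*. A cell now means a maximal set of gaps in one block with the same membership pattern. A *leaf* is a listed contract with no wall and no other endpoint inside it.

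When a contract is listed, the *deferred rule* proceeds in three steps.

1. Spread the weight of each cell equally over its gaps.
2. If the two new endpoints fall in different gaps, halve the weight of each of these gaps between its two pieces. If they fall in one gap, give a fraction $w$ of its weight to the middle piece and the rest to the two outer pieces.
3. Give each new cell the total weight of its gaps.

Step 1 moves weight only between outcomes that no listed contract distinguishes, so this is a splitting rule.

Let $x$ be a gap of the full family $\mathcal F$. Call the weight of the current cell of $x$, divided by its number of gaps, the *share* of $x$. Let $f(S,I)$ be the factor by which the share is divided when $I$ is listed after $S-I$. The next proof shows that $f$ does not depend on the earlier order. We have

$$1/\pi_M(x)\le k\prod_{t=1}^M f(S_t,I_t).\tag{5}$$

**Lemma 10 (Factor Lemma).** *For all $x$ and $S$, every $f(S,I)$ is at least 1, and one of the following holds.*

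*(a) Every factor is at most 2, and $\sum_{I\in S}(f(S,I)-1)\le2$.*

*(b) One factor is $2/(1-w)$, at most two are $4/3$, and the others are 1.*

*(c) The gap $x$ lies in $J\setminus K$, where $K\in S$ is a leaf and $J$ is a leaf of $S-K$ that contains $K$. Here $f(S,J)=2$, $f(S,K)=2/(1-w)$, and the others are 1.*

*(d) The gap $x$ lies in a leaf $J$. Here $f(S,J)=1/w$ and the others are 1.*

*Case (d) applies exactly when $x$ lies in a leaf.*

*Proof.* Case (d) is immediate from the rule, so suppose that $x$ lies in no leaf. Let its cell have $a$ gaps, and let $\nu_I$ be the number of endpoints of $I$ that bound them. Then $\sum_I\nu_I\le2a$. We measure weights in units of the share before $I$ is listed.

If $I$ is not a leaf, exactly $\nu_I$ of the $a$ gaps have weight $1/2$ and the others have weight 1. Hence $f=a/(a-\nu_I/2)$.

If $I$ is a leaf, its two neighboring gaps lie in one cell. Either $\nu_I=0$ and $f=1$, or $\nu_I=2$ and $f=a/(a-1-w)$. Each leaf of the second kind lies between consecutive gaps of the cell, so there are $m\le a-1$ of them.

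If $a=1$, at most two factors equal 2 and the others equal 1, which is (a). If $a\ge2$, then

$$\sum_{I\in S}(f(S,I)-1)\le\frac{a-m}{a-1}+\frac{m(1+w)}{a-1-w}.$$

For $a=2$ and $m=0$ this gives (a). For $a\ge3$, every factor is below 2, and the right side is largest at $m=a-1$. There it is at most $1/2+10/7<2$, which again gives (a).

It remains to consider $a=2$ and $m=1$, where the cell consists of the two neighbors of a leaf $K$. If its two outer ends belong to one contract $J$, we have (c). Otherwise we have (b). □

**Theorem 11.** *Let $D$ be the largest number of pairwise nested contracts in $\mathcal F$ of length at most $1/k$. The deferred rule with $w=1/8$ and $k$ blocks has*

$$R(\mathcal F)\le b\,(\kappa\ln M+3D+2\ln k+4).$$

*Proof.* Obtain $\tilde f$ from $f$ by replacing the factor 8 in case (d) with 1, and the factor $16/7$ in case (c) with 2. We check that $\sum_I(\tilde f^{\,\eta}-1)\le\alpha-2$ in every case.

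- In (a), convexity gives $f^\eta-1\le(2^\eta-1)(f-1)$, which suffices.
- In (b), the sum is at most $2(4/3)^\eta+(16/7)^\eta-3<2.26$.
- In (c), the sum is $2(2^\eta-1)=\alpha-2$.
- In (d), the sum is zero.

Lemma 7 gives $\mathbb E\prod_t\tilde f(S_t,I_t)^\eta\le(eM)^{\alpha-2}$.

The first replacement is made when a contract containing $x$ arrives as a leaf. The second can be made only when such a contract stops being a leaf, which happens at most once for each contract. A contract that arrives as a leaf around $x$ has length at most $1/k$ and lies inside every earlier contract containing $x$. There are thus at most $D$ of them, and $\prod_t f\le(64/7)^D\prod_t\tilde f$.

There are $2M+k\le3kM$ gaps. By (3) and (5),

$$R(\mathcal F)/b\le\ln k+D\ln(64/7)+\eta^{-1}\ln\bigl(3kM(eM)^{\alpha-2}\bigr),$$

which implies the claim. □

If all contracts have length at least $z$, as in Corollary 6 of [3], we take $k>1/z$ and obtain $D=0$. If they have equal length, however small, we take $k=1$ and obtain $D=1$. More generally, the constant $\kappa$ is attained whenever the nesting depth is $o(\log M)$.

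### 5.3 Arbitrary Contracts

With deep nesting, one outcome can pass through many leaves. We show that few outcomes can do so often, and that this pays for the large factors in cases (c) and (d).

Take $w=1/4$, $k=1$ and $\lambda=7/3$. For $K\in S$, let $n_S(K)$ be the number of other contracts of $S$ with an endpoint inside $K$. A *chain at $x$* is a possibly empty set of pairwise nested contracts containing $x$. Define

$$\Phi_x(S)=\sum_{\text{chains }\mathcal C\subseteq S\text{ at }x}\ \prod_{K\in\mathcal C}\frac1{n_S(K)+\lambda+1}.$$

Let $\ell(S)$ be 1 if $x$ lies in a leaf of $S$ and 0 otherwise, and put

$$F(S,I)=f(S,I)\,(13/12)^{\ell(S)-\ell(S-I)}.$$

The exponents telescope along a listing, so (5) gives $1/\pi_M(x)\le\prod_tF(S_t,I_t)$.

**Lemma 12 (Chain Lemma).** *The functions $F$ and $\Phi_x$ satisfy (4) with $\lambda=7/3$.*

*Proof.* By Lemma 10, $F(S,I)\le1+\delta_I$ for numbers $\delta_I\ge0$ with the following properties.

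- In (a) and (b), $\sum_I\delta_I\le7/3$.
- In (c), $\delta_J=1$, $\delta_K=\frac83\cdot\frac{12}{13}-1=\frac{19}{13}$, and the others vanish.
- In (d), $\delta_J=4\cdot\frac{13}{12}-1=\frac{10}3$, and the others vanish.

Fix a chain $\mathcal C=\{K_1\supset\dots\supset K_r\}$. Put

$$N_0=|S|+\lambda+1,\qquad N_j=n_S(K_j)+\lambda+1,\qquad P_j=\prod_{i=1}^j\frac{N_i}{N_i-1}.$$

The term of $\mathcal C$ in $\Phi_x(S)$ is $\omega=\prod_{j=1}^r1/N_j$.

If $I\in\mathcal C$, the chain does not appear in $\Phi_x(S-I)$. Otherwise let $j(I)$ be the largest $j$ such that $I$ has an endpoint inside $K_j$, or 0 if there is none. The term of $\mathcal C$ in $\Phi_x(S-I)$ is then $\omega P_{j(I)}$.

For $j<r$, exactly $N_j-N_{j+1}-1$ contracts outside $\mathcal C$ have $j(I)=j$, and exactly $N_r-1-\lambda$ have $j(I)=r$. Since $N_{j+1}P_j=(N_{j+1}-1)P_{j+1}$, the sum telescopes:

$$\sum_{I\notin\mathcal C}P_{j(I)}=|S|+\lambda-\lambda P_r .$$

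As $P_{j(I)}\le P_r$, the contribution of $\mathcal C$ to the left side of (4) is at most $(|S|+\lambda)\omega+E(\mathcal C)$, where

$$E(\mathcal C)=\Bigl(\sum_{I\notin\mathcal C}\delta_I-\lambda\Bigr)\prod_{K'\in\mathcal C}\frac1{n_S(K')+\lambda}.$$

It remains to show that $\sum_{\mathcal C}E(\mathcal C)\le0$. In (a) and (b), every term is nonpositive.

In (c) and (d), every other contract containing $x$ contains $J$. So we can pair each chain $\mathcal C$ that omits $J$ with the chain $\mathcal C\cup\{J\}$. In (c) we have $n_S(J)=1$, and each pair contributes a positive multiple of

$$\Bigl(\frac{32}{13}-\frac73\Bigr)+\frac3{10}\Bigl(\frac{19}{13}-\frac73\Bigr)=-\frac2{15}.$$

In (d) we have $n_S(J)=0$, and each pair contributes a multiple of $\bigl(\frac{10}3-\frac73\bigr)-\frac37\cdot\frac73=0$. □

**Theorem 13.** *On every family of $M$ interval contracts, the deferred rule with $w=1/4$ and $k=1$ has*

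$$R(\mathcal F)\le b\Bigl(\frac{10}3\ln M+\ln\ln(eM)+4\Bigr).$$

*Proof.* Lemmas 7 and 12 give $\mathbb E[1/\pi_M(x)]\le(eM)^{7/3}\Phi_x(\mathcal F)$. We now sum $\Phi_x(\mathcal F)$ over the $2M+1$ gaps.

Let $W(K)$ be the total contribution of the chains whose largest member is $K$. Write $n=n_{\mathcal F}(K)$, and let $m\le n$ be the number of contracts strictly inside $K$. At most $2n+1$ gaps lie in $K$, so

$$W(K)\le\frac{2n+1+\sum_{K'\subsetneq K}W(K')}{n+\lambda+1}\le2+\frac1{m+1}\sum_{K'\subsetneq K}W(K').$$

We claim that $W(K)\le2h_{m+1}$. Order the contracts inside $K$ so that each comes after all those it contains. The $j$-th then contains at most $j-1$ others, and induction on $m$ gives

$$W(K)\le2+\frac2{m+1}\sum_{j=1}^mh_j=2h_{m+1}.$$

Adding the empty chains, we obtain $\sum_x\Phi_x(\mathcal F)\le2M+1+2Mh_M\le5M\ln(eM)$. The theorem follows from (3) with $r=1$, since $\ln5+7/3<4$. □

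## 6 Discussion and Conclusion

None of our rules needs to know $M$, and the designer need not choose among them. A weighted average of splitting rules, viewed as weights on membership patterns, is again a splitting rule. Give coefficient $1/4$ to each of three rules: the halving rule, the degree rule (continued by halving after the first crossing), and the rule of Theorem 13. Give coefficient $1/(4k(k+1))$ to the rule of Theorem 11 with $k$ blocks.

The resulting market maker meets each of our upper bounds up to an additive $b\ln4$, or $b\ln(4k(k+1))$ for Theorem 11. In any listing order it loses at most $b(M+2)\ln2$. By Corollary 6 with no random contracts, this is within $b\ln4$ of the best possible worst-case guarantee.

The logarithmic bounds assume that the family of contracts is fixed before its order is drawn. They do not remove the incentive, noted in [3], to choose an interval so as to influence its opening price. For half-lines, Corollary 6 shows that each strategically inserted contract costs the market maker exactly $b\ln2$.

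In conclusion, under *Constant Liquidity* and random order, the linear loss of on-the-fly discretization can be reduced to $(10/3+o(1))\,b\ln M$, and it cannot be reduced below $(\kappa-o(1))\,b\ln M$. The lower constant is attained when there is no crossing, and also when there is no deep nesting. Whether the two together can force a constant larger than $\kappa$ remains open.

## References

1. Hanson, R.: Combinatorial information market design. Information Systems Frontiers 5(1), 107–119 (2003)
2. Gao, X., Chen, Y., Pennock, D.M.: Betting on the real line. In: WINE 2009. LNCS, vol. 5929, pp. 553–560. Springer (2009)
3. Gao, X.A., Chen, Y.: An axiomatic characterization of continuous-outcome market makers. In: WINE 2010. LNCS, vol. 6484, pp. 505–514. Springer (2010)
4. Chen, Y., Ruberry, M., Vaughan, J.W.: Cost function market makers for measurable spaces. In: EC 2013. ACM (2013)
5. Dudík, M., Wang, X., Pennock, D.M., Rothschild, D.M.: Log-time prediction markets for interval securities. In: AAMAS 2021. arXiv:2102.07308 (2021)
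6. Wu, C., Heidari, M., Grama, A., Szpankowski, W.: Expected worst case regret via stochastic sequential covering. arXiv:2209.04417 (2022)
7. Wu, C., Szpankowski, W.: Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788 (2026)
8. Seidel, R.: Backwards analysis of randomized geometric algorithms. In: New Trends in Discrete and Computational Geometry, pp. 37–67. Springer (1993)
9. Haussler, D., Littlestone, N., Warmuth, M.K.: Predicting {0,1}-functions on randomly drawn points. Information and Computation 115(2), 248–292 (1994)
10. Moran, S., Snir, M., Manber, U.: Applications of Ramsey's theorem to decision tree complexity. Journal of the ACM 32(4), 938–949 (1985)
11. Devroye, L.: A note on the height of binary search trees. Journal of the ACM 33(3), 489–498 (1986)
12. Reed, B.: The height of a random binary search tree. Journal of the ACM 50(3), 306–332 (2003)
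13. John, F., Nirenberg, L.: On functions of bounded mean oscillation. Communications on Pure and Applied Mathematics 14, 415–426 (1961)
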